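# The Bipartisan Set Is Robustly Discriminative in Large Random Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tournament solutions return every alternative of a large random tournament. The bipartisan set is an exception: in a uniformly random tournament it contains half of the alternatives on average. The known proofs depend on an exact symmetry of the uniform distribution, and Saile and Suksompong asked what happens when the edges are independent but have arbitrary probabilities in $[p,1-p]$. We prove that for an absolute constant $C$ and all $p\ge 2C/\log n$, the bipartisan set excludes at least $e^{-C/p}n$ of the $n$ alternatives with high probability, however the probabilities are chosen. For those $n$ that admit a doubly regular tournament, the range of $p$ is optimal up to a constant factor, and so is the exponent when $p$ is small. We also prove an exact bound for tournaments whose edge probabilities are determined by independent and identically distributed types of the alternatives. Among all such models and for every $n$, the size of the bipartisan set is stochastically largest in the uniform model.

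## 1 Introduction

A tournament records the outcomes of all pairwise comparisons among a set of alternatives, and a tournament solution uses these outcomes to pick winners. A solution is of little use if it hardly ever discards anything, yet many classical solutions behave in this way on large random inputs. When every edge is oriented by a fair coin, the top cycle, the uncovered set, the Banks set, and the minimal covering set contain all $n$ alternatives with high probability (Moon and Moser, 1962; Fey, 2008; Scott and Fey, 2012).

For the first two solutions, Saile and Suksompong (2020) showed that the coins need not be fair. In their model, each edge is oriented independently with its own probability in $[p,1-p]$. The top cycle keeps everything once $p\in\omega(1/n)$, and the uncovered set does so once $p\in\omega(\sqrt{\log n/n})$.

The *bipartisan set* behaves differently. It is the support of the unique optimal strategy in the zero-sum game where two players each name an alternative and the dominating alternative wins. In a uniformly random tournament, it is a uniformly random set of odd size (Fisher and Reeves, 1995). It is also the unique stable tournament solution with the smallest average size at every order (Brandt et al., 2018; Brandt, 2026). These facts make it a natural candidate for a solution that is both consistent and selective.

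Both facts, however, concern the uniform distribution, which is preserved when all edges at one alternative are reversed. With biased edges, such a reversal can change the probability of a tournament by an exponential factor. Nor is there a worst-case guarantee to fall back on, because the bipartisan set of a regular tournament contains every alternative. It was therefore conceivable that a careful choice of probabilities, say between $0.1$ and $0.9$, would make the bipartisan set keep almost everything. Saile and Suksompong left its behavior in their model as an open problem.

In this paper, we show that no such choice exists. In Section 3 we prove that if the edges are independent with probabilities in $[p,1-p]$ and $p\ge 2C/\log n$, then with high probability the bipartisan set excludes at least $e^{-C/p}n$ alternatives. Here $C$ is an absolute constant. Thus any constant amount of noise forces a constant fraction of the alternatives out.

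We match this bound by adding noise to a doubly regular tournament, which exists, for example, whenever $n\equiv3\pmod 4$ is prime. If $p$ is below a small multiple of $1/\log n$, then with high probability nothing is excluded. For larger $p$, up to a small constant, the expected excluded fraction is $e^{-\Theta(1/p)}$. So the bipartisan set has a threshold of order $1/\log n$, and its direction is opposite to that of the top cycle and the uncovered set: enough noise guarantees discrimination.

This construction is highly structured, and in Section 4 we show that nothing like it occurs in many standard models. Suppose that the alternatives have independent and identically distributed types, and that the probability of each edge is an arbitrary function of the types of its endpoints. Then for every $n$, the size of the bipartisan set is stochastically dominated by its size in the uniform model. In particular, its mean is at most $n/2$ for $n\ge2$. Section 5 applies both results to majority voting.

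### 1.1 Related Work

The model with varying edge probabilities was proposed by Kim et al. (2017). It generalizes the Condorcet random model studied by Łuczak et al. (1996), and Manurangsi and Suksompong (2022) analyzed generalized kings and single-elimination winners in it. Brandt and Seedig (2016) found experimentally that most tournament solutions are more selective under common preference models than under the uniform model. Our Theorem 3 proves that the bipartisan set is at least as selective in every model with independent and identically distributed types.

Brandl (2017) extended the Fisher–Reeves law to symmetric zero-sum games that have a unique optimal strategy almost surely and whose distribution has the reversal symmetry above. Zero-sum games with identically distributed payoffs were studied by Jonasson (2004), Cosson and Massoulié (2026), and Zhou (2026). These results do not allow an arbitrary matrix of means.

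In ecology, the bipartisan set is the set of coexisting species in a competitive network (Allesina and Levine, 2011). The closest analogue of our threshold also comes from that field. Bizeul and Najim (2021) showed that a Gaussian perturbation of the linear system $x=\mathbf 1$ keeps a positive solution up to a relative noise variance of order $1/\log n$. Our Theorem 2(i) is in the same spirit. Theorem 1 differs in that it covers every unperturbed tournament, however ill-conditioned its matrix, and the noise is discrete.

Several of our tools are borrowed. Applying Lindeberg's method to a smoothed maximum follows Chatterjee (2005) and Oymak and Tropp (2018). Treating nearly sparse vectors separately follows Rudelson and Vershynin (2008). The moment identity in Section 4, and the idea of testing it against polynomials, appear in the work of Campi and Garatti (2018) on scenario optimization. We add a parity argument and the extremal polynomial. Theorem 3 is analogous to the theorem of Wagner and Welzl (2001) that, among absolutely continuous distributions, symmetric ones maximize the probability that the convex hull of a sample contains the origin.

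## 2 Preliminaries

Let $T$ be a tournament on $A=\{a_1,\dots,a_n\}$, and let $T[S]$ be its restriction to $S\subseteq A$. The *skew-adjacency matrix* $G$ of $T$ has $G_{ij}=1$ if $a_i$ dominates $a_j$, $G_{ij}=-1$ if $a_j$ dominates $a_i$, and $G_{ii}=0$. An *optimal strategy* is a probability vector $x$ with $Gx\le0$.

**Lemma 1** (Fisher and Ryan, 1992; Laffond et al., 1993). *Every tournament has a unique optimal strategy $x$. Its support has odd size, $(Gx)_i=0$ on the support, and $(Gx)_i<0$ elsewhere.*

This support is the *bipartisan set* $\mathit{BP}(T)$. We call $T$ *positive* if $\mathit{BP}(T)=A$, or equivalently, if $G$ has a kernel vector with positive entries. By Lemma 1, $\mathit{BP}(T)=S$ exactly when $T[S]$ is positive and every alternative outside $S$ has negative payoff against the optimal strategy of $T[S]$.

We use two random models.

- **Model 1.** For each pair, $a_i$ dominates $a_j$ with probability $p_{i,j}=1-p_{j,i}$, independently of the other pairs.
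- **Model 2.** The alternatives receive independent types $\theta_1,\dots,\theta_n$ from a common distribution on an arbitrary probability space. Given the types, the tournament follows Model 1 with $p_{i,j}=\pi(\theta_i,\theta_j)$. Here $\pi$ is any measurable $[0,1]$-valued function with $\pi(\theta,\theta')+\pi(\theta',\theta)=1$.

The *uniform model* is the case $\pi\equiv1/2$. The *Condorcet random model* has $p_{i,j}=1-p$ for all $i<j$. Up to relabeling, it is also an instance of Model 2, with uniform types in $[0,1]$ and $\pi(\theta,\theta')=1-p$ for $\theta<\theta'$.

An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{L^q}$ is the $q$-th moment norm of a random variable. The singular values of $B$ are $s_1(B),\dots,s_n(B)$. We write $\Gamma$ for a skew-symmetric matrix with independent standard normal entries above the diagonal.

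Besides textbook inequalities, we need the following two tools. The first combines Gaussian concentration with the fact that the vector of singular values is $1$-Lipschitz in the Frobenius norm.

**Lemma 2.** *Let $f$ be $L$-Lipschitz, $M$ a fixed $n\times n$ matrix, $0<\sigma\le1$, and $X=\sum_jf(s_j(M+\sigma\Gamma))$. For all real $t$ and all $u\ge0$,*
$$\mathbb E\,e^{t(X-\mathbb EX)}\le e^{t^2L^2n}\qquad\text{and}\qquad\Pr[X\ge\mathbb EX+u]\le e^{-u^2/(4L^2n)}.$$

**Lemma 3** (Burkholder–Rosenthal inequality; Pinelis, 1994, Theorem 4.1). *Let $d_1,\dots,d_n$ be martingale differences, and let $V$ be the sum of their conditional variances. For $q\ge2$, with an absolute implied constant,*
$$\Big\|\max_t|d_1+\dots+d_t|\Big\|_{L^q}=O\Big(\sqrt q\,\|\sqrt V\|_{L^q}+q\,\big\|\max_t|d_t|\big\|_{L^q}\Big).$$

## 3 Arbitrary Edge Probabilities

In this section we work in Model 1. We show that noise forces the bipartisan set to exclude many alternatives (Theorem 1), and that the bound is tight up to constants (Theorem 2).

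**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $2C/\log n\le p\le1/2$, and let $T$ follow Model 1 with $p_{i,j}\in[p,1-p]$ for all $i\ne j$. Then with probability at least $1-\exp(-e^{-C/p}n)$,*
$$|A\setminus\mathit{BP}(T)|\ge e^{-C/p}n.$$

In this range $e^{-C/p}n\ge\sqrt n$, so the conclusion holds with high probability.

We first outline the proof. By a union bound over the excluded set, it suffices to show that $T$ is positive with exponentially small probability. We begin with Gaussian noise and surround the kernel of the matrix with a Gaussian weight function. The average of this weight over the matrix has an explicit formula. Adding sparse random spikes to a nearly nonnegative vector lowers the logarithm of the average weight by only $O(1/p)$ per spike. On the other hand, negative spikes can be recognized afterwards, so spikes of density $\eta$ gain entropy of order $\log(1/\eta)$ each. When $\eta$ is exponentially small in $1/p$, the gain exceeds the loss, and nearly nonnegative vectors carry a negligible share of the weight. This comparison replaces the reversal symmetry. We then transfer the bound to $\pm1$ entries, after removing the few coordinates on which the kernel vector is large.

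Fix $\delta=1/30$ and a sufficiently large absolute constant $C_1\ge1100$. Put
$$\sigma^2=4p(1-p)\in[2p,1],\qquad\eta=e^{-C_1/p},\qquad S_+=\{x\in\mathbb R^n:x\ge0,\ \|x\|=\sqrt n\}.$$
In Lemmas 5–7 we assume that
$$\eta\ge n^{-\delta/10}.\tag{1}$$
This implies $1/\sigma^2\le1/p\le\log n$. Since $\eta\le e^{-2C_1}$, it also lets us assume that $n$ exceeds any given absolute constant. Each error term written $o(\eta n)$ is in fact $O(n^{1-\delta/4})$, with an implied constant independent of $C_1$.

The first lemma limits the number of small singular values. For a matrix $B$, let
$$N_\lambda(B)=\sum_j\frac{\lambda^2}{\lambda^2+s_j(B)^2}.$$

**Lemma 4.** *If $M$ is skew-symmetric, $0<\sigma\le1$, and $\lambda\ge1$, then $\mathbb E\,N_\lambda(M+\sigma\Gamma)\le6\lambda\sqrt n/\sigma$.*

Lemma 4 is proved in the appendix, as are Lemmas 7 and 8 below. The next lemma is the core of the argument.

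**Lemma 5.** *Assume (1). Let $M$ be skew-symmetric with entries in $[-1,1]$, let $B=M+\sigma\Gamma$, and let $W$ be a fixed subspace of dimension $w\le3n^{1-\delta}$. Then*
$$\Pr\big[\operatorname{dist}(Bx,W)\le n^{1-\delta}\text{ for some }x\in S_+\big]\le e^{-4\eta n}.$$

*Proof.* Call the event $\mathcal E$. Let $P$ be the orthogonal projection onto $W^\perp$, and let $\xi$ be a standard normal variable independent of $\Gamma$. Define
$$B'=P(B+\sigma\xi I),\qquad\lambda=n^{1/2-\delta},\qquad\gamma=\lambda n^{\delta/4},$$
$$\varphi(x)=\exp\Big(-\frac{\lambda^2\|x\|^2+\|B'x\|^2}{2\gamma^2}\Big),\qquad g(x)=\mathbb E\,\varphi(x).$$
The vector $\Gamma x$ has covariance $\|x\|^2I-xx^\top$, so $(\Gamma+\xi I)x$ has covariance $\|x\|^2I$. With $v(x)=\gamma^2+\sigma^2\|x\|^2$, a Gaussian integral gives
$$g(x)=\Big(\frac{\gamma^2}{v(x)}\Big)^{(n-w)/2}\exp\Big(-\frac{\lambda^2\|x\|^2}{2\gamma^2}-\frac{\|PMx\|^2}{2v(x)}\Big).\tag{2}$$
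Let $U$ be the ball of radius $n^{1/2-\delta/8}$ around the origin, and let $\Omega=S_++U$. The lemma follows from the two inequalities
$$\Pr[\mathcal E]\le e^{o(\eta n)}\frac{\int_\Omega g}{\int g}+2e^{-n}\qquad\text{and}\qquad\frac{\int_\Omega g}{\int g}\le e^{-5\eta n},\tag{3}$$
where unmarked integrals are over $\mathbb R^n$.

*The first inequality.* Put
$$\Delta=\det(\lambda^2I+B^\top B)^{1/2},\qquad\Delta'=\det(\lambda^2I+B'^\top B')^{1/2},\qquad\ell=\mathbb E\log\Delta.$$
Then $\int\varphi=(2\pi\gamma^2)^{n/2}/\Delta'$. Since $B$ is skew-symmetric, $B'^\top B'$ equals $B^\top B+\sigma^2\xi^2I$ minus a positive semidefinite matrix of rank at most $w$. Eigenvalue interlacing gives
$$N_\lambda(B')\le N_\lambda(B)+w,\qquad(1+\|B\|^2+\xi^2)^{-w/2}\le\frac{\Delta'}{\Delta}\le e^{n\xi^2/(2\lambda^2)}.\tag{4}$$

Lemma 2 applies with $L=1/\lambda$ to both $\log\Delta$ and $N_\lambda(B)$. In particular, $\mathbb E\Delta^{-2}\le\exp(-2\ell+4n^{2\delta})$. Bounding $\|B\|$ by the Frobenius norm gives $\mathbb E(1+\|B\|^2+\xi^2)^w\le e^{O(w\log n)}$. By (4) and Cauchy–Schwarz,
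$$\int g\le(2\pi\gamma^2)^{n/2}e^{-\ell+o(\eta n)}.\tag{5}$$

Let $\mathcal G$ be the event that $N_\lambda(B)\le n^{1-\delta}\log n$ and $\log\Delta\le\ell+n^{1-\delta}$. By Lemmas 2 and 4, it fails with probability at most $2e^{-n}$.

Suppose that $\mathcal E$ and $\mathcal G$ hold and $|\xi|\le1$. The centered Gaussian distribution with density $\varphi/\int\varphi$ has expected squared norm
$$(\gamma/\lambda)^2N_\lambda(B')\le\tfrac12n^{1-\delta/4},$$
so $\int_U\varphi\ge\frac12\int\varphi$. A vector $x$ witnessing $\mathcal E$ satisfies $\|B'x\|\le2\lambda\sqrt n$, and hence $\varphi(x)\ge\exp(-3n^{1-\delta/2})$. Since $\varphi(x+y)+\varphi(x-y)\ge2\varphi(x)\varphi(y)$ for all $y$, we obtain from (4) that
$$\int_\Omega\varphi\ge\int_{x+U}\varphi\ge\varphi(x)\int_U\varphi\ge(2\pi\gamma^2)^{n/2}e^{-\ell-o(\eta n)}.$$
Our supposition has probability at least $\Pr[\mathcal E\cap\mathcal G]/2$. Taking expectations and comparing with (5) proves the first inequality in (3).

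*The second inequality.* Let $\zeta$ have independent coordinates, equal to $3$ or $-3$ with probability $\eta/2$ each and to $0$ otherwise. Let $k=\lceil\eta n/8\rceil$, and let $\Omega'$ be the set of vectors with at least $k$ coordinates that are at most $-1$.

Fix $x\in\Omega$. Then $n/2\le\|x\|^2\le2n$, so at least $n/2$ coordinates of $x$ are at most $2$. Consider four events.

- (a) $\langle PMx,PM\zeta\rangle\le0$. This has probability at least $1/2$ by symmetry.
- (b) $\|M\zeta\|^2\le90\eta n^2$. This has probability at least $9/10$, since $\mathbb E\|M\zeta\|^2\le9\eta n^2$.
- (c) $0\le\|x+\zeta\|^2-\|x\|^2\le18\eta n$. The difference has mean $9\eta n$ and variance $O(\eta n)$.
- (d) $x+\zeta\in\Omega'$. The number of $i$ with $x_i\le2$ and $\zeta_i=-3$ is binomial with mean at least $\eta n/4$.

By Chebyshev's inequality, (c) and (d) fail with probability $O(1/(\eta n))$. So all four events hold with probability at least $1/4$. When they do,
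$$\sigma^2n/2\le v(x)\le v(x+\zeta)\le(1+36\eta)v(x),\qquad\|PM(x+\zeta)\|^2\le\|PMx\|^2+90\eta n^2.$$
Substituting into (2) gives
$$\frac{g(x+\zeta)}{g(x)}\ge\exp\big(-18\eta n-9\eta n-90\eta n/\sigma^2\big)\ge e^{-60\eta n/p}.$$
Integrating over $x\in\Omega$, we get
$$\frac14e^{-60\eta n/p}\int_\Omega g\le\int_\Omega\mathbb E\big[g(x+\zeta)\mathbf 1_{\Omega'}(x+\zeta)\big]dx=\int_{\Omega'}g(y)\Pr[y-\zeta\in\Omega]\,dy.$$

Now fix $y\in\Omega'$ and $k$ coordinates on which $y$ is at most $-1$. A vector in $\Omega$ has at most $n^{1-\delta/4}\le k/2$ such coordinates. Thus $y-\zeta\in\Omega$ requires $\zeta$ to be nonzero on at least half of the chosen coordinates, which has probability at most $2^k\eta^{k/2}\le(4\eta)^{\eta n/16}$. Therefore
$$\frac{\int_\Omega g}{\int g}\le4\exp\Big(\eta n\Big(\frac{60}p-\frac{C_1}{16p}+\frac{\log4}{16}\Big)\Big)\le e^{-5\eta n}.\qquad\square$$

We now return to tournaments.

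**Lemma 6.** *Assume (1), and let $T$ follow Model 1 with all $p_{i,j}\in\{p,1-p\}$. For every fixed subspace $W$ of dimension at most $2n^{1-\delta}$,*
$$\Pr\big[Gx\in W\text{ for some }x\in S_+\text{ with }\|x\|_\infty\le n^\delta\big]\le e^{-3\eta n}.$$

*Proof.* Let $M=\mathbb EG$ and $B=M+\sigma\Gamma$. Corresponding entries of $G$ and $B$ have the same mean and variance. Choose an $n^{-2}$-net $\mathcal N$ inside
$$\{(x,u):x\in S_+,\ \|x\|_\infty\le n^\delta,\ u\in W,\ \|u\|\le n^2\}$$
with $\log|\mathcal N|=O(n\log n)$. Let $\beta=n^{-1/2+3\delta}$ and $\varepsilon=n^{-\delta}$. For a skew-symmetric matrix $X$, define
$$F(X)=\Bigg(\sum_{(x,u)\in\mathcal N}\ \prod_{i=1}^n\frac1{\cosh(\beta(Xx-u)_i)}\Bigg)^{\varepsilon}.$$
If the event in the lemma occurs, some point of the net has $\|Gx-u\|\le1$, and so $F(G)\ge1/2$. It therefore suffices to show that $\mathbb EF(G)\le e^{-4\eta n+o(\eta n)}$.

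View $F$ as a function of one variable $t=X_{ij}=-X_{ji}$, and put $\kappa=\beta n^\delta$. The first three derivatives of $\log\cosh$ are bounded, and $t$ enters only two factors of each product. Hence each product $f$ satisfies $|f^{(r)}|=O(\kappa^r)f$ for $r=1,2,3$. These bounds pass to the sum and then to its $\varepsilon$-th power $F$. In particular, $F(t+h)\le e^{O(\kappa|h|)}F(t)$.

Expand around $M_{ij}$. Whether $t$ is distributed as $G_{ij}$ or as $B_{ij}$, Taylor's theorem gives
$$\mathbb EF(t)=F(M_{ij})+\frac{\sigma^2}2F''(M_{ij})+O(\kappa^3)F(M_{ij}).$$
Both expectations are at least $F(M_{ij})/2$, so their ratio is $1+O(\kappa^3)$. We replace the entries one at a time. Since $n^2\kappa^3=n^{0.9}$, this gives
$$\mathbb EF(G)\le e^{o(\eta n)}\,\mathbb EF(B).$$

We always have $F(B)\le|\mathcal N|^\varepsilon=e^{o(\eta n)}$. If $\|Bx-u\|_1>n^{3/2-2\delta}$ throughout the net, then $\cosh t\ge e^{|t|}/2$ gives the stronger bound
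$$F(B)\le(2^n|\mathcal N|)^\varepsilon e^{-n}=e^{-n+o(\eta n)}.$$
Otherwise, take a point of the net with $\|Bx-u\|_1\le n^{3/2-2\delta}$. The set $J$ of coordinates with $|(Bx-u)_i|>n^{1/2-\delta}$ has size at most $n^{1-\delta}$. The remaining coordinates of $Bx-u$ have Euclidean norm at most $n^{1-3\delta/2}$. Hence $\operatorname{dist}(Bx,W+\mathbb R^J)\le n^{1-\delta}$. By Lemma 5 and a union bound over the $e^{o(\eta n)}$ possible sets $J$, this case has probability at most $e^{-4\eta n+o(\eta n)}$. Combining the two cases gives the required bound. $\square$

The optimal strategy may have large coordinates, so Lemma 6 does not apply to it directly. The next lemma shows that deleting a few coordinates repairs this.

**Lemma 7.** *Assume (1), and let $T$ follow Model 1 with all $p_{i,j}\in[p,1-p]$. With probability at least $1-e^{-pn/2}$, every $x>0$ with $Gx=0$ has the following property: after deleting some set of at most $n^{1-\delta}$ coordinates, the remaining vector $x'$ satisfies $\|x'\|_\infty\le n^{\delta-1/2}\|x'\|$.*

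*Proof of Theorem 1.* The probability of any event is affine in each $p_{i,j}$ with $i<j$. As in Saile and Suksompong (2020), we may therefore assume that all $p_{i,j}\in\{p,1-p\}$. Take $C=300C_1$. Then $\eta\ge n^{-\delta/20}$, so (1) holds for every subtournament with at least $n/2$ alternatives.

We first bound the probability that $T$ is positive. Suppose that $Gx=0$ with $x>0$, and that the conclusion of Lemma 7 holds with deleted set $J$. Put $n'=n-|J|$, and rescale so that $\|x'\|=\sqrt{n'}$. Then $\|x'\|_\infty\le(n')^\delta$, and
$$G_{J^c,J^c}\,x'=-G_{J^c,J}\,x_J.$$
The right-hand side lies in the column space of $G_{J^c,J}$. For fixed $J$, this space has dimension at most $2(n')^{1-\delta}$ and is independent of $G_{J^c,J^c}$. Conditioning on it, we may apply Lemma 6. A union bound over $J$ yields
$$\Pr[T\text{ is positive}]\le e^{-pn/2}+e^{-3\eta n+o(\eta n)}\le e^{-2\eta n},$$
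where we used $\eta\le p/C_1$.

The same argument applies to $T[S]$ whenever $|S|\ge(1-\eta^2)n$. There are at most $(e/\eta^2)^{\eta^2n}$ such sets, and $T[\mathit{BP}(T)]$ is always positive. Hence
$$\Pr\big[|A\setminus\mathit{BP}(T)|\le\eta^2n\big]\le(e/\eta^2)^{\eta^2n}e^{-2\eta(1-\eta^2)n}\le e^{-\eta n}.$$
Since $e^{-C/p}\le\eta^2$, the theorem follows. $\square$

We turn to tightness. A tournament is *doubly regular* if its skew-adjacency matrix $H$ satisfies $H\mathbf 1=0$ and $H^\top H=nI-\mathbf 1\mathbf 1^\top$. The Paley tournament is an example for every prime $n\equiv3\pmod4$.

**Theorem 2.** *There are absolute constants $c,c'>0$ with the following property. Let $n$ be sufficiently large, and obtain $T$ from a doubly regular tournament on $n$ alternatives by reversing each edge independently with probability $p>0$.*

1. *If $p\le c/\log n$, then $\mathit{BP}(T)=A$ with probability at least $1-2/n$.*
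2. *If $c/\log n\le p\le c'$, then $\mathbb E\,|A\setminus\mathit{BP}(T)|\le e^{-c'/p}n$.*

We refer to these statements as (i) and (ii). Write $G=\alpha H+Z$ with $\alpha=1-2p$. The entries of $Z$ above the diagonal are independent, have mean $0$ and variance $\sigma^2\le4p$, and are bounded by $2$ in absolute value. The main estimate is that the kernel vector of $G$ stays close to $\mathbf 1$ in each coordinate.

**Lemma 8.** *There is an absolute constant $c>0$ such that the following holds in this setting for large $n$. If $40\le q\le\min(c/p,\log n)$, there is an event $\mathcal F$ of probability at least $1-1/n$ on which $\|Z\|\le\sqrt n/4$ and $G$ has a kernel vector $z$ with*
$$\mathbb E\big[\mathbf 1_{\mathcal F}\,|z_i-1|^q\big]\le10^{-q}\qquad\text{for all }i.$$

*Proof of Theorem 2.* For (i), take $q=\log n$. By Markov's inequality, $z$ has positive entries with probability at least $1-1/n-n\cdot10^{-q}\ge1-2/n$. In that case $T$ is positive.

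For (ii), take $q=c/p$ and $\tau=2^{-q/2}$, so that $\tau\ge n^{-1/2}$. We choose $c'$ small enough that $q\ge40$ and $\alpha\ge3/4$. Let $z'_i=\max(z_i,1/2)$. Since $(z'_i-z_i)^2\le(2|z_i-1|)^q$, Lemma 8 gives $\mathbb E[\mathbf 1_{\mathcal F}\|z'-z\|^2]\le5^{-q}n$. So, except with probability at most $\tau+1/n$, the event $\mathcal F$ holds and $\|z'-z\|\le\tau\sqrt n$. We derive two consequences.

Let $x$ be the optimal strategy scaled to $\|x\|=1$, and let $s=-Gx\ge0$. As $\|G\|\le2\sqrt n$,
$$\|s\|_1\le2\langle z',s\rangle=2\langle G(z'-z),x\rangle\le4\tau n.\tag{6}$$
Next, multiplying $Gx=-s$ by $H^\top$ gives
$$x=\Big(\frac{\mathbf 1^\top x}n\mathbf 1-\frac{H^\top s}{\alpha n}\Big)-\frac{H^\top Zx}{\alpha n}.$$
The entries of the term in parentheses are at most $7\tau$ in absolute value, and the last term has norm at most $1/3$. So the coordinates with $x_i>14\tau$ have total square at most $4/9$, and
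$$\sum_{i:\,x_i\le14\tau}x_i^2\ge\frac12.\tag{7}$$

It remains to show that (6) and (7) are unlikely to hold when many alternatives are excluded. Put $\kappa=\tau^{1/4}$, and fix a proper subset $K\subset A$ of size $k\ge\kappa n$. Expose $T[A\setminus K]$, and let $x$ be its scaled optimal strategy. If $\mathit{BP}(T)=A\setminus K$, this is the vector $x$ above, and (6) forces at least half of the payoffs $(Gx)_i$ with $a_i\in K$ to lie in $[-8\tau/\kappa,0]$.

Given $T[A\setminus K]$, these payoffs are independent. If (7) holds, apply the Berry–Esseen theorem to the summands with $x_j\le14\tau$, conditioning on the others. It shows that each payoff lies in the interval with probability $O(\tau/(\kappa\sigma))$. Summing over all $K$, the probability that (6) and (7) hold and at least $\kappa n$ alternatives are excluded is at most
$$\sum_{k\ge\kappa n}\Big(\frac e\kappa\Big)^k2^k\,O\Big(\frac\tau{\kappa\sigma}\Big)^{k/2}=\sum_{k\ge\kappa n}O\Big(\frac\kappa\sigma\Big)^{k/2}\le2^{1-\kappa n}.$$
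The last step holds for small $c'$, because $\kappa=2^{-c/(8p)}$ and $\sigma\ge\sqrt p$. Decreasing $c'$ once more if necessary, we conclude that
$$\mathbb E\,|A\setminus\mathit{BP}(T)|\le n\big(\kappa+\tau+1/n+2^{1-\kappa n}\big)\le4\kappa n\le e^{-c'/p}n.\qquad\square$$

Together, the two theorems locate the threshold.

**Corollary 1.** *Let $n\to\infty$ through the orders of doubly regular tournaments, and consider Model 1 with probabilities in $[p,1-p]$.*

- *If $p\le c/\log n$, some choice of probabilities gives $\mathit{BP}(T)=A$ with high probability.*
- *If $p\ge2C/\log n$, every choice gives $|A\setminus\mathit{BP}(T)|\ge\sqrt n$ with high probability.*
- *If $2C/\log n\le p\le c'$, the minimum over all choices of the expected excluded fraction is $e^{-\Theta(1/p)}$.*

## 4 Random Types

We now consider Model 2. Here the worst case can be identified exactly, and the edge probabilities need not be bounded away from $0$ and $1$.

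**Theorem 3.** *Let $T$ follow Model 2. For all $1\le m\le n$,*
$$\Pr\big[|\mathit{BP}(T)|\ge m\big]\le2^{1-n}\sum_{\substack{j\ge m\\ j\text{ odd}}}\binom nj,$$
*with equality in the uniform model. Consequently, $\mathbb E|\mathit{BP}(T)|\le n/2$ for $n\ge2$, and $\Pr[|\mathit{BP}(T)|\ge n/2+t]\le2e^{-2t^2/n}$ for $t\ge0$.*

The proof rests on the fact that a sample of any size has exactly one bipartisan set. This gives a family of linear identities, and we combine them so that all unwanted terms have the same sign.

*Proof.* Generate an infinite sequence of alternatives, and let $T_r$ be the tournament on the first $r$. Let $k$ be odd, and condition on the types and edges of $T_k$. Write $b$ for the conditional probability that $a_{k+1}$ has negative payoff against the optimal strategy of $T_k$. Define a measure on $[0,1]$ by
$$\nu_k(E)=\Pr[T_k\text{ is positive and }b\in E].$$
Under this conditioning, the payoffs of $a_{k+1},a_{k+2},\dots$ are independent and identically distributed. By the observation after Lemma 1 and the symmetry among the alternatives,
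$$\Pr\big[|\mathit{BP}(T_r)|=k\big]=\binom rk\int b^{r-k}\,d\nu_k(b)\qquad(k\le r).\tag{8}$$
For each $r\ge1$, these probabilities sum to $1$ over odd $k$. Therefore every polynomial $f$ satisfies
$$\sum_{k\text{ odd}}\frac1{k!}\int f^{(k)}(b)\,d\nu_k(b)=f(1)-f(0).\tag{9}$$
Indeed, we have just checked (9) for $f(b)=b^r$ with $r\ge1$, and it is trivial for constants.

Since bipartisan sets have odd size, we may assume that $m$ is odd. Let $f$ be $b^n$ minus its Taylor polynomial of degree $m-1$ at $1/2$, that is,
$$f(b)=2^{-n}\sum_{j=m}^n\binom nj(2b-1)^j.$$
For $m\le k\le n$ we have $f^{(k)}(b)/k!=\binom nkb^{n-k}$. By (8), the terms of (9) with $k\ge m$ add up to $\Pr[|\mathit{BP}(T_n)|\ge m]$.

For odd $k<m$ and $b\in[0,1]$, Taylor's theorem gives some $b'\in[0,1]$ with
$$f^{(k)}(b)=\frac{f^{(m)}(b')}{(m-k)!}\Big(b-\frac12\Big)^{m-k}.$$
This is nonnegative, because $m-k$ is even and $f^{(m)}\ge0$ on $[0,1]$. Dropping these terms from (9) yields
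$$\Pr\big[|\mathit{BP}(T_n)|\ge m\big]\le f(1)-f(0)=2^{-n}\sum_{j=m}^n\binom nj\big(1-(-1)^j\big),$$
as claimed. Equality in the uniform model is the theorem of Fisher and Reeves (1995).

The dominating distribution is $\mathrm{Bin}(n,1/2)$ conditioned on being odd. Its mean is $n/2$ for $n\ge2$, and Hoeffding's inequality gives the tail bound. $\square$

Theorem 3 covers the Condorcet random model for every $p$, as well as Bradley–Terry models with independent and identically distributed strengths. It also says something about Model 1: to keep substantially more than half of the alternatives, one needs linearly many kinds of alternatives.

**Corollary 2.** *Let $T$ follow Model 1. Suppose that the alternatives are divided into $r=o(n)$ classes and that $p_{i,j}$ depends only on the classes of $a_i$ and $a_j$. Then $|\mathit{BP}(T)|\le(1/2+o(1))n$ with high probability.*

*Proof.* Let the class sizes be $n_1,\dots,n_r$. Consider Model 2 with the classes as types, drawn with probabilities $n_1/n,\dots,n_r/n$. Among the $\binom{n+r-1}{r-1}=e^{o(n)}$ possible vectors of type counts, $(n_1,\dots,n_r)$ is a most likely one. Conditioning on it gives the distribution of $T$ up to relabeling. By Theorem 3, $\Pr[|\mathit{BP}(T)|\ge n/2+t]\le2e^{o(n)-2t^2/n}$, which vanishes for a suitable $t=o(n)$. $\square$

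## 5 Majority Tournaments

Suppose now that $T$ is the majority relation of an odd number $k$ of voters. We first take the voter model of Saile and Suksompong (2020), in which all pairwise preferences of all voters are independent.

**Corollary 3.** *Fix an odd $k$. Suppose that each voter prefers $a_i$ to $a_j$ with a probability in $[q,1-q]$, independently across voters and pairs. There are constants $C_k,c_k>0$ such that the following hold.*

- *If $q\ge C_k(\log n)^{-2/(k+1)}$, then with high probability $\mathit{BP}(T)$ excludes at least $\sqrt n$ alternatives. If $q>0$ is constant, it excludes $\Omega(n)$ alternatives with high probability.*
- *If $0<q\le c_k(\log n)^{-2/(k+1)}$ and $n$ is the order of a doubly regular tournament, then some choice of probabilities gives $\mathit{BP}(T)=A$ with high probability.*

*Proof.* The first $(k+1)/2$ voters all prefer $a_i$ to $a_j$ with probability at least $q^{(k+1)/2}$, so Theorem 1 applies with $p=q^{(k+1)/2}$. For the second statement, let each voter disagree with each edge of a doubly regular tournament with probability $q$. The majority then reverses the edges independently with a common probability $p\le2^kq^{(k+1)/2}$, and Theorem 2(i) applies. $\square$

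Theorem 3 also handles voters with transitive preferences, for whom the edges of $T$ are dependent.

**Corollary 4.** *Suppose that the alternatives have independent and identically distributed types. Let each voter $v$, out of an odd number of voters, rank them by a fixed measurable utility $u_v(\theta)$, with ties having probability zero. Then the bounds of Theorem 3 hold for the majority tournament.*

*Proof.* The majority comparison of two alternatives is a function of their types, so $T$ follows Model 2. $\square$

Taking $\theta$ uniform in $[0,1]^k$ and $u_v(\theta)$ equal to its $v$-th coordinate gives the impartial culture. Euclidean models in any dimension are covered as well, provided that the alternatives are drawn from a common density, independently of one another and of the voters. For these we condition on the positions of the voters.

## 6 Conclusion

The discriminative power of the bipartisan set does not depend on the symmetry of the uniform model. With independent edges and any constant level of noise, it excludes a constant fraction of the alternatives with high probability. With independent and identically distributed types, it is at least as selective as in the uniform model.

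Several questions remain. We have not optimized the constants, and the best exponent in Theorem 1 is unknown. A first-order calculation for noisy doubly regular tournaments suggests an excluded fraction of $\exp(-(1+o(1))/(8p))$ as $p\to0$, but we have not proved this. At the other end of the range, it would be interesting to know whether the largest possible selected fraction in Model 1 tends to $1/2$ as $p\to1/2$. Finally, our general results bound the size of the bipartisan set only from above, and they do not identify which alternatives survive.

## A Appendix

### A.1 Proof of Lemma 4

We use a standard Schur complement argument. Let $B=M+\sigma\Gamma$ and $R=(\lambda I+B)^{-1}$. Skew-symmetry gives $\|R\|\le1/\lambda$ and
$$\tfrac12(R+R^\top)=\lambda(\lambda^2I+B^\top B)^{-1},$$
so $N_\lambda(B)=\lambda\operatorname{tr}R$.

Define $R^{(i)}$ in the same way after deleting row and column $i$ of $B$. Let $Q$ be its symmetric part and $t_i=\operatorname{tr}Q$. Then $Q$ is positive definite and $\|Q\|\le1$. Let $y$ be column $i$ of $B$ without its diagonal entry. It is independent of $Q$, and
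$$R_{ii}=\frac1{\lambda+y^\top Qy}.$$

Condition on $Q$, and let $h$ be a standard normal vector. By Anderson's inequality, shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Together with Chebyshev's inequality, this gives
$$\Pr\big[y^\top Qy\le\sigma^2t_i/2\big]\le\Pr\big[h^\top Qh\le t_i/2\big]\le\frac{8\operatorname{tr}Q^2}{t_i^2}\le\frac8{t_i}.$$
Since $0<R_{ii}\le1$, it follows that $\mathbb E[t_iR_{ii}]\le2/\sigma^2+8\le10/\sigma^2$.

By block inversion, $R$ differs from $R^{(i)}$, padded with zeros, by a matrix of rank one and norm at most $2$. Hence $t_i\ge\operatorname{tr}R-2$. Summing over $i$ gives
$$\mathbb E\big[(\operatorname{tr}R)(\operatorname{tr}R-2)\big]\le10n/\sigma^2.$$
By Jensen's inequality, $\mathbb E\operatorname{tr}R\le2+\sqrt{10n}/\sigma\le6\sqrt n/\sigma$. $\square$

### A.2 Proof of Lemma 7

Let $m=\lfloor n^{1-\delta}\rfloor$, and suppose that a positive kernel vector $x$ lacks the stated property. Scale it so that its largest coordinate is $1$. Let $r_j$ be the sum of the squares of the coordinates that remain after deleting the $j$ largest. For each $j<m$, the largest remaining square exceeds $n^{2\delta-1}r_j$. Therefore
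$$r_m\le n(1-n^{2\delta-1})^m\le ne^{-n^\delta/2}\le n^{-4}.$$

Round the $m$ largest coordinates to multiples of $n^{-2}$, and set the others to zero. The resulting vector $y$ has a coordinate $y_j=1$ and satisfies $\|x-y\|_1<1/2$. Hence $|(Gy)_i|<1/2$ for every $i$.

There are $e^{O(m\log n)}$ possible vectors $y$. Fix one, and consider an index $i$ outside its support. Reversing the edge between $a_i$ and $a_j$ changes $(Gy)_i$ by $2$, so $\Pr[|(Gy)_i|<1/2]\le1-p$. These events involve disjoint sets of edges for different $i$. The total failure probability is thus at most
$$e^{O(m\log n)}(1-p)^{n-m}\le e^{-pn/2}.\qquad\square$$

### A.3 Proof of Lemma 8

All implied constants in this proof are independent of $c$. We have $p\le c/40$, and the subgaussian norm of the entries of $Z$ tends to $0$ with $p$. An $n\times n$ matrix with independent centered entries of subgaussian norm at most $L$ has norm $O(L\sqrt n)$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to the upper triangle of $Z$. For small $c$, we get $\alpha\ge3/4$ and $\Pr[\|Z\|>\sqrt n/4]\le2e^{-n}$.

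Add an index $0$ and set
$$\widehat H=\begin{pmatrix}0&\mathbf 1^\top\\-\mathbf 1&H\end{pmatrix},\qquad\text{so that}\qquad\widehat H^\top\widehat H=nI.$$
We reveal the noise one alternative at a time. Let $Z_t$ agree with $Z$ on $\{1,\dots,t\}^2$ and vanish elsewhere. Whenever $\|Z_t\|\le\sqrt n/4$, the matrix
$$R_t=(\alpha\widehat H+Z_t)^{-1}$$
exists, is skew-symmetric, and has norm at most $2/\sqrt n$. Note that $R_0=\widehat H^\top/(\alpha n)$. Call time $t$ *good* if, for every $r\le t$, we have $\|Z_r\|\le\sqrt n/4$ and all entries of $R_r$ are at most $n^{-3/4}$ in absolute value. Time $0$ is good.

At step $t$, write $Z_t-Z_{t-1}=ye_t^\top-e_ty^\top$, where $y$ consists of the new entries $Z_{jt}$ with $1\le j<t$. If time $t-1$ is good, put $b=R_{t-1}e_t$ and $v=R_{t-1}y$. Otherwise put $b=v=0$. Define
$$D_t=vb^\top-bv^\top,\qquad\rho_t=e_t^\top v.$$
The matrices $D_t$ are martingale differences.

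Suppose that time $t-1$ is good and $\|Z_t\|\le\sqrt n/4$. Then $|\rho_t|\le1/2$. By skew-symmetry, the matrix $R_{t-1}(Z_t-Z_{t-1})$ multiplies both $b$ and $v$ by $\rho_t$. The resolvent identity therefore gives
$$R_t-R_{t-1}=\frac{D_t}{1+\rho_t}.$$
Under the same supposition, it follows that $|(R_t-R_0)_{ij}|\le Y_{ij}$, where
$$Y_{ij}=\max_{r\le n}\Big|\sum_{t\le r}(D_t)_{ij}\Big|+2\sum_{t\le n}|\rho_t|\,|(D_t)_{ij}|.$$

Let $\mu=2/n+\max_{i,j}\|Y_{ij}\|_{L^q}$, which is finite. At each step $t$ we have $|b_i|\le2/n+Y_{it}$, so $\|b_i\|_{L^q}\le\mu$. Given the past, each $v_i$ is a sum of independent centered terms bounded by $2n^{-3/4}$, with total variance at most $16p/n\le16c/(qn)$. By Lemma 3 and $q\le\log n$, its conditional $L^{2q}$ norm is $O(\sqrt{c/n})$ for large $n$. Since $b$ is determined by the past,
$$\|(D_t)_{ij}\|_{L^q}=O\big(\mu\sqrt{c/n}\big),\qquad\|\rho_t(D_t)_{ij}\|_{L^q}=O(c\mu/n).$$
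The conditional variance of $(D_t)_{ij}$ is at most $32c(b_i^2+b_j^2)/(qn)$. The sum of these variances over $t$ thus has $L^{q/2}$ norm at most $64c\mu^2/q$. Applying Lemma 3 again, we find
$$\|Y_{ij}\|_{L^q}=O\big(\sqrt c\,\mu+qn^{1/q}\mu\sqrt{c/n}+c\mu\big)=O(\sqrt c\,\mu).$$
For small enough $c$, the definition of $\mu$ now implies $\|Y_{ij}\|_{L^q}\le1/(10n)$ for all $i,j$.

Let $\mathcal F$ be the event that $\|Z\|\le\sqrt n/4$ and every $Y_{ij}$ is at most $n^{-3/4}/2$. By Markov's inequality and $q\ge40$, it fails with probability at most $2e^{-n}+(n+1)^2n^{-10}\le1/n$. On $\mathcal F$ we have $\|Z_t\|\le\|Z\|\le\sqrt n/4$ for all $t$, and induction shows that every time is good.

On $\mathcal F$, define $z_i=\alpha n(R_n)_{i0}$ for $1\le i\le n$. Since $(R_n)_{00}=0$, rows $1,\dots,n$ of the equation $(\alpha\widehat H+Z_n)R_ne_0=e_0$ say that $Gz=0$. Finally, $(R_0)_{i0}=1/(\alpha n)$, so $|z_i-1|\le nY_{i0}$. This gives $\mathbb E[\mathbf 1_{\mathcal F}|z_i-1|^q]\le10^{-q}$. $\square$
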